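\documentclass[reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsthm, amssymb, mathtools, enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\AU}{\mathcal{A}}
\newcommand{\FU}{\mathcal{F}}
\newcommand{\RU}{\mathrm{R}}
\newcommand{\PR}{\mathbf{P}}
\newcommand{\ER}{\mathbf{E}}

\title{Elementary Bounds on the Probability of Linear Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
    Zhiyanov et al.\ test a planar linear classifier by bounding the probability that a line separates two samples from the same distribution.
    We give short, self-contained proofs of both of their main theorems, the conditional one and the integral one, with equal or smaller constants.
    The conditional theorem is an explicit form of Dey's bound on $k$-sets.
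    We prove it by a direct count that uses neither the crossing lemma nor Euler's formula.
    For spherically symmetric samples, a single reflection replaces the integral estimates of B\'ar\'any and Steiger.
\end{abstract}

\maketitle

\section{Introduction}
A classifier built on two features, such as the expression levels of two genes, may separate two groups of patients by luck.
To tell luck from a real difference, Zhiyanov, Shklyaev, Galatenko, Galatenko and Tonevitsky~\cite{ZSGGT} estimate how often a line separates two samples that have the same distribution.

Formally, let $n = k + l$ points of the plane be divided into samples $Y$ and $Z$ of sizes $1 \leq k \leq l$, and let $\AU_0$ be the event that some half-plane contains all of $Y$ and none of $Z$.
Two theorems of~\cite{ZSGGT} estimate the probability of $\AU_0$.
In the conditional theorem~\cite[Theorem~1]{ZSGGT}, the points are fixed and only their labels are random.
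In the integral theorem~\cite[Theorem~3]{ZSGGT}, the points are independent and identically distributed (i.i.d.).

The proofs given there draw on several earlier papers.
The conditional bound combines Dey's argument~\cite{Dey} with the sharpened crossing lemma of Pach, Radoi\v{c}i\'c, Tardos and T\'oth~\cite{PRTT}.
The general integral bound is quoted from Leroux and Rademacher~\cite{LR}.
The constant for spherically symmetric samples is extracted, with a correction, from a proof of B\'ar\'any and Steiger~\cite{BS}.

The simplest earlier proof of Dey's bound that we know is Har-Peled's~\cite[Chapter~9]{HP}.
It decomposes a geometric graph into convex chains and also into concave chains, bounds the number of crossings, and applies the crossing lemma.
With the textbook constant $1/64$ in that lemma, this route misses the constant $6.3$ of~\cite{ZSGGT}.
It has to be supplemented with a sharper crossing lemma~\cite{PRTT, Hun} or a finer count of crossings~\cite{AAHSW}.

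In comparison, we keep the two families of chains and drop the crossing lemma altogether.
We sort the points into layers by the number of chains above them, and cut each layer into small groups by vertical lines.
Counting edges then gives the constant $6$.
The same chains give the general integral bound, and the two remaining bounds follow from symmetry.
No result on $k$-sets or on graph drawings is assumed.
The origins of the individual ideas are listed in Section~\ref{sec:discussion}.

\section{Results}
\subsection{Conditional bounds}
Let $S$ be a set of $n$ points in the plane, no three of them collinear.
Choose $Y$ uniformly among the $k$-element subsets of $S$, and put $Z = S \setminus Y$.
Write $\mathrm{P}_0$ for the probability of $\AU_0$ in this model.

\begin{definition}
    A \emph{$k$-set} of $S$ is a subset of $k$ points that a line strictly separates from the other points of $S$.
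    The number of $k$-sets is denoted by $N(S)$.
\end{definition}

\begin{theorem}
    We have $N(S) \leq 6 \, n \sqrt[3]{k}$.
    Equivalently,
    \[
        \mathrm{P}_0 \leq 6 \, n \sqrt[3]{k} \, \Big/ \binom{n}{k}.
    \]
\label{thm:conditional}
\end{theorem}

This implies~\cite[Theorem~1]{ZSGGT}, where the numerator is $\max( 6.3 \, n \sqrt[3]{k}, \, 103 \, n / 8 )$.

\subsection{Integral bounds}
Let $X_1, X_2, \dots$ be i.i.d.\ points with a \emph{projectively continuous} distribution $\FU$, that is, one that gives every line measure zero.
Put $X = \{ X_1, \dots, X_n \}$, $Y = \{ X_1, \dots, X_k \}$ and $Z = X \setminus Y$.
For $x \neq y$, let $\RU(x, y)$ be the $\FU$-measure of the half-plane to the left of the line directed from $x$ to $y$, and set $\RU = \RU(X_2, X_3)$.

\begin{theorem}
Let $\FU$ be projectively continuous.
\begin{enumerate}[label=C\arabic*), ref=C\arabic*, itemsep=3pt]
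    \item \label{c:formula}
    We have $\PR(\AU_0) = k l \, \ER\bigl( \RU^{k - 1} (1 - \RU)^{l - 1} \bigr)$.
    \item \label{c:general}
    We have $\PR(\AU_0) \leq 3 \, n \sqrt[4]{k} \, / \binom{n}{k}$.
    \item \label{c:spherical}
    If $\FU$ is spherically symmetric, then $\PR(\AU_0) \leq 2 \, n \, / \binom{n}{k}$.
    \item \label{c:normal}
    If $\FU$ is normal with a non-singular covariance matrix, then $\PR(\AU_0) \leq \sqrt{2} \, n \, / \binom{n}{k}$.
\end{enumerate}
\label{thm:integral}
\end{theorem}

This implies~\cite[Theorem~3]{ZSGGT}, where the constants in \ref{c:general}--\ref{c:normal} are $10$, $8 / \pi$ and $\sqrt{2}$.

\begin{remark}
    In~\cite{ZSGGT}, the half-plane defining $\RU$ is said to lie ``above'' the line.
    This has to mean the positive side of the directed line, as it does here.
    With the vertical meaning, a continuous distribution on the parabola $y = x^2$ with $k = 1$, $l = 2$ would give $1$ on the left of~\ref{c:formula} and $2/3$ on the right.
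\end{remark}

\subsection{Homogeneity test}
The \emph{p}-value bounds for a classifier with at most $m$ errors in each class~\cite[Corollary~1]{ZSGGT} are the bounds for $\AU_0$ multiplied by $\binom{k}{m} \binom{l}{m}$.
Hence the smaller constants above carry over to that test.

\section{Discussion}
\label{sec:discussion}
Lemma~\ref{lem:sweep} below is known, and we include its proof.
The rotating line goes back to~\cite{Lov, ELSS}, the chains to~\cite{AACS, Dey}, and the joint use of convex and concave chains to~\cite{HP}.

The proof of Theorem~\ref{thm:conditional} combines three existing devices.
Cutting a point set into groups by vertical lines is how Lov\'asz~\cite{Lov} obtained the bound $O(n^{3/2})$.
Cutting an arrangement along every $h$-th level is familiar from Matou\v{s}ek's construction of cuttings~\cite[Section~4.7]{Mat}.
Our depth function is a form of the height rank of~\cite{OAI}.
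The closest earlier use we know is by Cao, Qi and Wang~\cite[Section~2.5]{CQW}, who bound the variation of such ranks along chains and divide their values into randomly shifted intervals.
They use ranks in addition to the crossing lemma.
Our observation is that one rank, with Lov\'asz's count applied inside each layer, makes the crossing lemma unnecessary for Dey's bound.

In Theorem~\ref{thm:integral}, the integral formula and the reduction to the distribution of $\RU$ follow~\cite{BS}.
Part~\ref{c:general} is a shortened version of the argument of~\cite{LR}, with a telescoping sum in place of their partition of the plane.
Part~\ref{c:normal} is the calculation of~\cite{ZSGGT} carried out without coordinates.
We have not seen the reflection argument for~\ref{c:spherical} elsewhere.
It does not require $\FU$ to have a density.

We claim no record for the number of $k$-sets.
For large $k$, the crossing lemma of~\cite{Hun} leads to a constant below $6$.
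Two recent preprints improve the exponent, to $O(n k^{1/3 - \varepsilon})$ for some $\varepsilon > 0$~\cite{OAI} and to $O_\delta(n k^{\delta})$ for every $\delta > 0$~\cite{Gu}; we rely on the account of them in~\cite[Section~1.1]{CQW}.
These asymptotic statements do not by themselves give the explicit inequality, valid for all $k$, that the test requires.

\section{Proofs}
An \emph{edge} of $S$ is a segment directed from $p \in S$ to $q \in S$, $q \neq p$, whose line has exactly $k - 1$ points of $S$ strictly on its left.
A \emph{convex (concave) chain} is a possibly empty path of edges that forms the graph of a convex (concave) function on an interval.

\begin{lemma}
    Suppose that no three points of $S$ are collinear and no two have the same abscissa.
    Then $S$ has exactly $N(S)$ edges.
    The edges directed to the right can be partitioned into $k$ concave chains, and also into $l$ convex chains.
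\label{lem:sweep}
\end{lemma}

\begin{proof}
    For a direction $\theta$, put $\nu = (-\sin\theta, \cos\theta)$ and list the values $\langle \nu, p \rangle$, $p \in S$, in decreasing order.
    The $k$-th and $(k + 1)$-th values coincide exactly when $\theta$ is the direction of an edge, and this edge is then unique.
    For every other $\theta$, the first $k$ points form a $k$-set $A(\theta)$.
    A given $k$-set $A$ occurs on a single open arc of directions, because the inequalities $\langle \nu, a - b \rangle > 0$, $a \in A$, $b \in S \setminus A$, define a non-empty open convex cone not containing $0$.
    Thus the directions of the edges cut the circle into $N(S)$ arcs, and there are $N(S)$ edges.

    Now let $\theta$ increase from $-\pi/2$ to $\pi/2$.
    This visits the rightward edges in order of increasing slope.
    At an edge $pq$, the value $\langle \nu, q - p \rangle$ turns from positive to negative, so $q$ leaves $A(\theta)$ and $p$ enters it.
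    Keep a red token on each of the $k$ points of $A(\theta)$ and a blue token on each of the other $l$ points, by exchanging the tokens of $p$ and $q$ at this moment.
    Every rightward edge is then traversed by one token of each colour.
    A blue token moves to the right along edges of increasing slope, so it traces a convex chain.
    A red token moves to the left along edges of increasing slope, so it traces a concave chain.
\end{proof}

A half-turn of the plane makes the leftward edges rightward, so the lemma describes them as well.

\begin{proof}[Proof of Theorem~\ref{thm:conditional}]
    Rotate $S$ so that its abscissae are distinct.
    It suffices to show that the number $t$ of rightward edges is at most $3 \, n \sqrt[3]{k}$.
    We consider only these edges and regard them as closed segments.
    Define the \emph{depth} $d(z)$ of a point $z \in \mathbb{R}^2$ as the number of the $k$ concave chains that pass strictly above $z$.
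    It has two properties.
    \begin{enumerate}[label=(\alph*), itemsep=3pt]
        \item \emph{The sum of $\max_e d - \min_e d$ over all edges $e$ is at most $2 k l$.}
        Indeed, the set on which a concave function exceeds a convex one is an interval.
        So along each of the $l$ convex chains, $d$ is a sum of $k$ indicators of intervals and has total variation at most $2 k$.
        \item \emph{A vertical line that avoids $S$ and the finitely many intersection points of edges meets different edges at different depths.}
        Indeed, take two of the meeting points.
        Every chain counted for the upper point is counted for the lower one, and the concave chain through the upper point is counted only for the lower one.
    \end{enumerate}

    Fix positive integers $h$ and $s$.
    Cut $\mathbb{Z}$ into blocks of $h$ consecutive integers, choosing one of the $h$ possible offsets uniformly at random.
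    A \emph{layer} is the set of points of the plane whose depth lies in a given block.
    An edge $e$ meets more than one layer with probability at most $(\max_e d - \min_e d) / h$.
    By~(a), we can fix an offset for which at most $2 k l / h$ edges do so.

    In each layer, divide the points of $S$ from left to right into groups of $s$, the last group possibly being smaller.
    Between consecutive groups draw a vertical line as in~(b).
    Each line follows a full group, so at most $n / s$ lines are drawn in total.
    An edge contained in a layer either joins two points of one group or crosses a line drawn for that layer.
    The groups contain at most $n (s - 1) / 2$ pairs of points.
    By~(b), each line crosses at most $h$ edges contained in its own layer.
    Therefore,
    \[
        t \leq \frac{2 k l}{h} + \frac{n h}{s} + \frac{n (s - 1)}{2}.
    \]

    Put $\kappa = \sqrt[3]{k}$, $s = \lfloor 2 \kappa \rfloor + 1$ and $h = \lceil \kappa s \rceil$.
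    Since $l \leq n$, $0 < s - 2 \kappa \leq 1$ and $s \geq 3$,
    \[
        \frac{t}{n} \leq \frac{2 \kappa^2}{s} + \kappa + \frac{1}{s} + \frac{s - 1}{2}
        = 3 \kappa + \frac{(s - 2 \kappa)^2 + 2 - s}{2 s} \leq 3 \kappa. \qedhere
    \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:integral},~\ref{c:formula}]
    Lines have measure zero, so $X$ almost surely satisfies the assumptions of Lemma~\ref{lem:sweep}.
    All sets of $k$ indices are equally likely to give a $k$-set, whence
    \begin{equation}
        \PR(\AU_0) = \ER N(X) \, \Big/ \binom{n}{k}.
    \label{eq:mean}
    \end{equation}
    Given $X_i$ and $X_j$, the segment from $X_i$ to $X_j$ is an edge with probability $g(\RU(X_i, X_j))$, where
    \[
        g(r) = \binom{n - 2}{k - 1} r^{k - 1} (1 - r)^{l - 1}.
    \]
    Thus $\ER N(X) = n (n - 1) \, \ER g(\RU)$, and~\ref{c:formula} follows from $n (n - 1) \binom{n - 2}{k - 1} = k l \binom{n}{k}$.
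\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:integral},~\ref{c:general}]
    First, $g \leq 1 / \sqrt{k}$ on $[0, 1]$.
    This is clear for $k = 1$.
    For $k \geq 2$, the maximum is attained at $r = (k - 1) / (n - 2)$.
    The Stirling ratio $j! \, / \bigl( \sqrt{2 \pi j} \, (j / e)^j \bigr)$ decreases to $1$, and $k \leq l$, so
    \[
        g \leq \sqrt{ \frac{n - 2}{2 \pi (k - 1)(l - 1)} } \leq \frac{1}{\sqrt{\pi (k - 1)}} \leq \frac{1}{\sqrt{k}}.
    \]

    Apply the distribution function of the abscissa to the abscissae of $X_1, \dots, X_n$.
    This gives independent uniform variables $U_1, \dots, U_n$ on $[0, 1]$.
    Put $D_{ij} = |U_i - U_j|$.
    By Lemma~\ref{lem:sweep}, the edges of both directions form $2 k$ paths that are monotone in the abscissa.
    Along each path the values $D_{ij}$ telescope to at most $1$.
    For $\delta > 0$, summing $1 \leq D_{ij} / \delta + (1 - D_{ij} / \delta)_+$ over the edges gives
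    \[
        N(X) \leq \frac{2 k}{\delta} + \sum_{X_i X_j \text{ is an edge}} (1 - D_{ij} / \delta)_+ .
    \]
    We have $\ER (1 - D_{ij} / \delta)_+ \leq \int_{\mathbb{R}} (1 - |u| / \delta)_+ \, du = \delta$.
    Conditioning on $X_i, X_j$ for each ordered pair, we obtain
    \[
        \ER N(X) \leq \frac{2 k}{\delta} + \frac{n^2 \delta}{\sqrt{k}}.
    \]
    Take $\delta = k^{3/4} / n$ and use~\eqref{eq:mean}.
\end{proof}

For the last two parts it suffices to show, with $c = 2$ and $c = \sqrt{2}$ respectively, that
\begin{equation}
    \PR(\RU \in I) \leq c \, |I| \quad \text{for every interval } I \subset [0, 1].
\label{eq:density}
\end{equation}
Indeed, $\RU$ then has a density bounded by $c$, and~\ref{c:formula} gives
\[
    \PR(\AU_0) \leq c \, k l \int_0^1 r^{k - 1} (1 - r)^{l - 1} \, dr = c \, n \, \Big/ \binom{n}{k}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:integral},~\ref{c:spherical}]
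    Place the origin at the centre of symmetry.
    Fix $x \neq 0$ and let $B = \{ y : |y| \leq |x| \}$.
    Parametrize the rays from $x$ into the disc $B$ counterclockwise by an angle $\alpha \in (0, \pi)$, and let $r(\alpha)$ be the value of $\RU(x, \cdot)$ on the ray $\alpha$.

    For $\alpha < \beta$, let $W$ be the wedge between the rays $\alpha$ and $\beta$, and let $W' = 2 x - W$ be the opposite wedge, which meets $B$ only at $x$.
    Let $x x'$ be the chord of $B$ that bisects $W$.
    The reflection in the perpendicular bisector of this chord preserves both $\FU$ and $B$.
    It maps $W'$ onto the translate $W + (x' - x)$, which lies in $W$.
    Hence $\FU(W') \leq \FU(W \setminus B)$.
    When the ray turns from $\alpha$ to $\beta$, the half-plane on its left loses $W$ and gains $W'$, so
    \[
        r(\alpha) - r(\beta) = \FU(W) - \FU(W') \geq \FU(W \cap B).
    \]

    In particular, $r$ is monotone, and the angles with $r(\alpha) \in I$ form an interval.
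    The part of $B$ between any two of these rays has measure at most $|I|$.
    Letting the two angles tend to the ends of the interval, we get
    \[
        \FU\{ y \neq x : |y| \leq |x|, \ \RU(x, y) \in I \} \leq |I|.
    \]
    Taking $x = X_2$ yields $\PR( \RU \in I, \, |X_3| \leq |X_2| ) \leq |I|$.
    Since $\RU(X_3, X_2) = 1 - \RU$, taking $x = X_3$ and the interval $1 - I$ yields $\PR( \RU \in I, \, |X_2| \leq |X_3| ) \leq |I|$.
    The sum of the two bounds gives~\eqref{eq:density} with $c = 2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:integral},~\ref{c:normal}]
    The event $\AU_0$ is invariant under invertible affine maps, so let $\FU$ be standard normal.
    The midpoint $M = (X_2 + X_3) / 2$ is independent of $X_3 - X_2$, and hence of the unit normal $\nu$ pointing to the right of the line from $X_2$ to $X_3$.
    Therefore $T = \langle \nu, M \rangle$ has distribution $\mathcal{N}(0, 1/2)$.
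    The left half-plane is $\{ z : \langle \nu, z \rangle < T \}$, so $\RU = \Phi(T)$, where $\Phi$ is the standard normal distribution function.
    The density of $T$ is $e^{-u^2} / \sqrt{\pi} \leq \sqrt{2} \, \Phi'(u)$, which gives~\eqref{eq:density} with $c = \sqrt{2}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ZSGGT}
A.~P. Zhiyanov, A.~V. Shklyaev, A.~V. Galatenko, V.~V. Galatenko, and A.~G. Tonevitsky,
``Statistical verification of linear classifiers,'' arXiv:2501.14430, 2025.

\bibitem{Dey}
T.~K. Dey,
``Improved bounds for planar $k$-sets and related problems,''
\emph{Discrete Comput. Geom.}, vol.~19, pp.~373--382, 1998.

\bibitem{PRTT}
J.~Pach, R.~Radoi\v{c}i\'c, G.~Tardos, and G.~T\'oth,
``Improving the crossing lemma by finding more crossings in sparse graphs,''
\emph{Discrete Comput. Geom.}, vol.~36, pp.~527--552, 2006.

\bibitem{LR}
B.~Leroux and L.~Rademacher,
``Improved bounds for the expected number of $k$-sets,''
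\emph{Discrete Comput. Geom.}, 2023; arXiv:2106.04782.

\bibitem{BS}
I.~B\'ar\'any and W.~Steiger,
``On the expected number of $k$-sets,''
\emph{Discrete Comput. Geom.}, vol.~11, pp.~243--263, 1994.

\bibitem{HP}
S.~Har-Peled,
\emph{Geometric Approximation Algorithms}. American Mathematical Society, 2011.

\bibitem{Hun}
P.~Hungerl\"ander,
``A crossing lemma with constant $2/27$,'' arXiv:2612.44886.

\bibitem{AAHSW}
A.~Andrzejak, B.~Aronov, S.~Har-Peled, R.~Seidel, and E.~Welzl,
``Results on $k$-sets and $j$-facets via continuous motion,''
in \emph{Proc. 14th Symposium on Computational Geometry}, 1998, pp.~192--199.

\bibitem{Lov}
L.~Lov\'asz,
``On the number of halving lines,''
\emph{Ann. Univ. Sci. Budapest. E\"otv\"os Sect. Math.}, vol.~14, pp.~107--108, 1971.

\bibitem{ELSS}
P.~Erd\H{o}s, L.~Lov\'asz, A.~Simmons, and E.~G. Straus,
``Dissection graphs of planar point sets,''
in \emph{A Survey of Combinatorial Theory}. North-Holland, 1973, pp.~139--149.

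\bibitem{AACS}
P.~K. Agarwal, B.~Aronov, T.~M. Chan, and M.~Sharir,
``On levels in arrangements of lines, segments, planes, and triangles,''
\emph{Discrete Comput. Geom.}, vol.~19, pp.~315--331, 1998.

\bibitem{Mat}
J.~Matou\v{s}ek,
\emph{Lectures on Discrete Geometry}. Springer, 2002.

\bibitem{OAI}
OpenAI,
``A power saving for planar halving lines,''
preprint, \url{https://github.com/openai/math}, 2026.

\bibitem{CQW}
Y.~Cao, H.~Qi, and H.~Wang,
``An $O(nk^{3/2-\varepsilon})$ bound for $k$-sets in three dimensions,'' arXiv:2612.48367.

\bibitem{Gu}
Gu,
``Planar $k$-sets and halving lines: the exponent is one,''
preprint, Hexagon 2612.02442v1, 2026.

\end{thebibliography}

\end{document}
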